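# A sharp lower bound for the convergence rate of quasi-Newton SQP and sSQP methods with symmetric updates

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández proved that the quasi-Newton stabilized Sequential Quadratic Programming method converges superlinearly. We determine how slow this convergence can be for the BFGS and PSB updates. Our example is the minimization of $\frac12\|x\|^2$ under nonnegativity bounds, where strict complementarity fails. The dimension is large but fixed, and the initial matrix is fixed and as close to the Hessian as desired. For every summable positive sequence, there are starting points arbitrarily near the solution from which the ratios of successive errors eventually stay above that sequence. This holds for BFGS, DFP and PSB, with or without stabilization. Conversely, under the hypotheses of the local convergence theorem, the $k$-th roots of the errors of the stabilized BFGS and PSB methods are summable.

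**Keywords** Stabilized sequential quadratic programming · Quasi-Newton methods · BFGS update · Superlinear convergence · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C30 · 90C53

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives, and consider the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le0. \tag{1}$$

We write $w=(x,\mu)$ for a primal-dual pair and $\Psi(x,\mu)=f'(x)+g'(x)^\top\mu$ for the gradient of the Lagrangian.

The stabilized Sequential Quadratic Programming (sSQP) method is due to Wright [12]. Fernández and Solodov [4] proved its fast local convergence under the second-order sufficient condition (SOC) alone. Fernández [3], building on the work of Bonnans [1], replaced the Hessian of the Lagrangian by secant approximations, including the BFGS and PSB matrices. He showed that $w^k$ converges superlinearly to a solution $\hat w$ and that the matrices satisfy $\|M_{k+1}-M_k\|\to0$. Neither statement comes with a rate, and we ask what rate is possible.

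Most of what is known about this question concerns unconstrained problems. There, Rodomanov and Nesterov [10] and Jin and Mokhtari [7] obtained error bounds of the form $(C/k)^{k/2}$. In the other direction, Yuan [14] and Liu, Li and Wen [8] showed that BFGS with exact line searches can have Q-order arbitrarily close to one, and equal to one, respectively. These examples have slow individual steps. The errors still decay doubly exponentially, because that method is $n$-step quadratically convergent [11]. For sSQP with exact Hessians, Wu, Wang and Hu [13] found a run whose primal error increases infinitely often, while the primal-dual sequence converges quadratically.

We show that, with inequality constraints, all the steps can be slow. On one fixed strictly convex quadratic program, every summable sequence $\tau_k>0$ admits a run with

$$\|w^{k+1}-\hat w\|\ge\tau_k\|w^k-\hat w\|\quad\text{for all large }k$$

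(Theorem 1). This is our main result. We know of no earlier example in which a classical symmetric update, on a fixed problem covered by the local theory, has errors as large as $k^{-O(k)}$.

To show that the example is optimal, we also prove that $\sum_k\|w^k-\hat w\|^{1/k}<\infty$ for BFGS and PSB under the hypotheses of [3] (Theorem 2). Thus the error can eventually stay above $(k\log^2k)^{-k}$, but it cannot stay above $(k\log k)^{-k}$.

The fixed point argument below is a form of the Lyapunov–Perron and shadowing technique from dynamical systems (see [9]). The upper bound combines bounded deterioration [2] with a trace potential of the kind used in [10].

Section 2 describes the method and the test problem. In Sect. 3 we construct a model of the iteration, and in Sect. 4 we turn it into exact runs. Section 5 proves the upper bound, and Sect. 6 discusses the scope of the results.

Throughout, $e_j$ is a coordinate vector, and $\xi^\perp$ is the rotation of $\xi\in\mathbb R^2$ by $\pi/2$. The letter $K$ denotes constants that may change from line to line. We write $b_k\asymp b_k'$ if $b_k/b_k'$ lies between two positive constants.

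## 2 The quasi-Newton iteration

Given $w^k$, $M_k$ and $\sigma_k=\sigma(w^k)$, the method computes $x^{k+1}=x^k+s^k$ and $\mu^{k+1}$ from

$$\begin{aligned}0&=f'(x^k)+M_ks^k+g'(x^k)^\top\mu^{k+1},\\ 0&\le\mu^{k+1}\perp\big[g(x^k)+g'(x^k)s^k-\sigma_k(\mu^{k+1}-\mu^k)\big]\le0.\end{aligned}\tag{2}$$

The natural residual $\sigma(w)=\|(\Psi(w),\min\{-g(x),\mu\})\|$ gives sSQP, and $\sigma\equiv0$ gives ordinary SQP. The new matrix satisfies

$$M_{k+1}s^k=r^k:=\Psi(x^{k+1},\mu^{k+1})-\Psi(x^k,\mu^{k+1}).$$

We consider the PSB update and the convex Broyden class $(1-\theta_k)\,\mathrm{BFGS}+\theta_k\,\mathrm{DFP}$, with any prescribed sequence $\theta_k\in[0,1]$. Put $\hat s^k=s^k/\|s^k\|$ and $P_k=I-\hat s^k(\hat s^k)^\top$. If $s^k=0$, we set $\hat s^k=0$ and $M_{k+1}=M_k$.

The test problem is

$$\min\ \tfrac12\|x\|^2\quad\text{subject to}\quad -x_B\le0,\qquad x=(x_F,x_B)\in\mathbb R^2\times\mathbb R^m. \tag{3}$$

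Its only primal-dual solution is $\hat w=0$. The constraint gradients are linearly independent and the Hessian of the Lagrangian is $I$, so the theory of [3] applies.

For (3) we allow any nonnegative, Lipschitz, positively homogeneous function $\sigma$, and we call such a function *admissible*. Both choices above are admissible.

With $E_k=M_k-I$, system (2) becomes

$$\begin{aligned}&x^{k+1}-(0,\mu^{k+1})=E_k(x^k-x^{k+1}),\\ &0\le\mu^{k+1}\perp\big[x_B^{k+1}+\sigma_k(\mu^{k+1}-\mu^k)\big]\ge0.\end{aligned}\tag{4}$$

It has exactly one solution when $M_k$ is symmetric positive definite. Since $r^k=s^k$, the updates reduce to

$$E_{k+1}=P_kE_kP_k-(1-\theta_k)\frac{P_kE_k\hat s^k(\hat s^k)^\top E_kP_k}{1+\langle E_k\hat s^k,\hat s^k\rangle}, \tag{5}$$

where PSB coincides with DFP, that is, with $\theta_k=1$.

## 3 A model of the subproblems

We first explain what is to be constructed. We look for runs of the form

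$$x^k\approx A_k(\xi_k,\varepsilon_kt_ke_{i_k}),\qquad E_k\approx-\iota J_k^\top SJ_k,\qquad J_k\approx[-\varepsilon_k\bar R_k,\ I].$$

Here $\xi_k\in\mathbb R^2$ is a unit vector, $S$ is symmetric, and $A_k,\varepsilon_k,\iota$ are small. Put $\lambda_k=\varepsilon_{k+1}/\varepsilon_k$. To leading order, (5) says

$$\lambda_k\bar R_{k+1}=\bar R_k+\bar v_k\xi_k^\top,\qquad \bar v_k=t_ke_{i_k}-\bar R_k\xi_k. \tag{6}$$

To the same order, (4) imposes two conditions on $\bar\nu_k=S\bar v_k$. It must be nonnegative and vanish at the index $i_{k+1}$, and $\bar R_k^\top\bar\nu_k$ must be a positive multiple of $\xi_{k+1}$. The error ratio is then of order $\iota\varepsilon_k^2$.

In our model the index $i_k$ of the inactive constraint runs through a long cycle. At one place in the cycle either of two constraints can be chosen. One choice increases $\varepsilon_k$ and the other decreases it, so $\varepsilon_k$ can be made to follow a prescribed sequence.

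### 3.1 Estimates with Lipschitz dependence

For a sequence $X=(X_k)_{k\ge0}$, let

$$|X|_\infty=\sup_k|X_k|,\qquad |X|_*=\sup_k(4/5)^k|X_k|,$$

using the maximum over the components of $X_k$. Closed $|\cdot|_\infty$-balls are complete under $|\cdot|_*$.

Our quantities will be functions $\phi_k(X)$ of a sequence with $|X|_\infty\le1$. We write $\phi_k=\mathcal O(b_k)$ if, for all $k$ and all $X,\tilde X$ under consideration,

$$|\phi_k(X)|\le Kb_k,\qquad|\phi_k(X)-\phi_k(\tilde X)|\le Kb_k(5/4)^k|X-\tilde X|_*. \tag{7}$$

The ordinary symbol $O$ asserts only the first inequality. We use three rules.

**(R1)** The components of $X_k$ are $\mathcal O(1)$. The usual rules for sums and products, Lipschitz compositions, and Taylor expansions of smooth functions hold for $\mathcal O$. A fixed shift of $k$ changes only the constant.

**(R2)** We have $\sum_{0\le j<k}\mathcal O(b_j)=\mathcal O(\sum_{0\le j<k}b_j)$. Moreover, $\sum_{0\le j<k}\mathcal O(1)$ satisfies the second inequality of (7) with $b_k=1$, because $\sum_{0\le j<k}(5/4)^j\le4(5/4)^k$. A bounded Lipschitz function of this sum is therefore $\mathcal O(1)$.

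**(R3)** Let $\Pi_k=\mathcal O(1)$ and $\|\Pi_j\cdots\Pi_{k-1}\|\le K(3/4)^{k-j}$. If $D_0=0$ and $D_{k+1}=D_k\Pi_k+\mathcal O(b)$, then $D_k=\mathcal O(b)$. This follows by summing the recurrence, first for $D_k(X)$ and then for $D_k(X)-D_k(\tilde X)$.

### 3.2 Construction of the model

Put

$$\gamma=1/\sqrt2,\qquad c=\cos(\pi/8),\qquad z_*=-\frac1{4(4-3\gamma)}=-0.133\ldots$$

We will fix small constants $0<\beta'\le\beta<1$, and afterwards a small $\delta>0$. Let $p$ be the least integer with $(3/4)^p\le\delta^6$, and let $m=p+1$. In this section the constants in $\mathcal O$ and $O$ do not depend on $\beta,\beta',\delta$.

Label the coordinates of $\mathbb R^m$ by $+,-,1,\dots,p-1$. The coordinates $\pm$ have *position* $0$ in $\mathbb Z/p\mathbb Z$, and the coordinate $j$ has position $j$. Define

$$S^0_{jl}=\begin{cases}1+\sqrt2&\text{if $j,l$ have the same position},\\-1&\text{if $j,l$ have adjacent positions},\\1&\text{otherwise},\end{cases}$$

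and

$$\begin{aligned}S&=S^0+\delta^2I+\beta'\delta^2(e_+e_+^\top-e_-e_-^\top)+(e_+-e_-)\psi^\top+\psi(e_+-e_-)^\top,\\ \psi&=\delta^4e_1-\delta^5\big(\gamma(1-2\delta^2z_*)e_{p-1}-e_{p-2}\big).\end{aligned}$$

The variables are $X_k=(z_k,z_k',\alpha_k)$, with $|z_k|,|z'_k|\le\beta$ and $\alpha_k=\pm1$. For $k<0$ set $X_k=(0,0,1)$. If $p\mid k$, let $i_k$ be the sign of $\alpha_k$ and let $\hat\alpha_k=\alpha_k$. Otherwise let $i_k=k\bmod p$ and $\hat\alpha_k=0$.

Write $\check z_k=z_*+z_k$, and define

$$\omega_k=\pi/8+\delta^2\check z_k,\qquad t_k=\cos\omega_k+\delta^3z_k',$$

$$\lambda_k(\cos\omega_k',\sin\omega_k')=(t_k,\sin\omega_k),\qquad\varphi_k=\omega_k'+\omega_{k+1}.$$

Here $\lambda_k=1+\mathcal O(\delta^3)$ and $\omega_k'=\omega_k+\mathcal O(\delta^3)$. Define unit vectors $\xi_k$, $k\in\mathbb Z$, by

$$\xi_{-1}=(1,0),\qquad\xi_{k+1}=-\cos\varphi_k\,\xi_k-\sin\varphi_k\,\xi_k^\perp.$$

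By (R2), $\xi_k=\mathcal O(1)$. Since $\gamma<3/4$, the matrices $\Pi_k=(I-\xi_k\xi_k^\top)/\lambda_k$ satisfy the hypothesis of (R3) for small $\delta$.

Recurrence (6) reads $\bar R_{k+1}=\bar R_k\Pi_k+t_ke_{i_k}\xi_k^\top/\lambda_k$. We take its unique bounded solution on $\mathbb Z$, namely $\bar R_k=\sum_{a\ge1}e_{i_{k-a}}q_{k,a}^\top$ with

$$q_{k,1}=\frac{t_{k-1}}{\lambda_{k-1}}\xi_{k-1},\qquad q_{k,a}=\frac{t_{k-a}\sin\varphi_{k-a}\prod_{j=k-a+1}^{k-2}(-\cos\varphi_j)}{\lambda_{k-a}\cdots\lambda_{k-1}}\,\xi_{k-1}^\perp\quad(a\ge2). \tag{8}$$

The coefficient of $\xi_{k-1}^\perp$ in (8) is $c\gamma(-\gamma)^{a-2}+\mathcal O(\delta^2(3/4)^a)$, uniformly in $a$. Note that $\bar R_0$ does not depend on $X$.

With $\bar v_k$ as in (6) and $\bar\nu_k=S\bar v_k$, define for $k\ge0$

$$h_k=\langle\bar R_k^\top\bar\nu_k,\xi_{k+1}^\perp\rangle,\qquad h_k'=(\bar\nu_k)_{i_{k+1}},\qquad\bar\Gamma_k=\langle\bar R_k^\top\bar\nu_k,\xi_{k+1}\rangle.$$

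The equations of the model are $h=h'=0$.

**Proposition 1** *Let $(Lz)_k=z_{k+1}+(2-\gamma)z_k-(\gamma-\frac12)(z_{k-1}+z_{k-2})$. Then $\bar\Gamma_k=2\sqrt2c^2+\mathcal O(\delta^2)$, and*

$$h_k=-2\sqrt2c^2\delta^2\big[(Lz)_k+\tfrac14\beta'\hat\alpha_{k-1}\big]+\mathcal O(\delta^3), \tag{9}$$

$$h_k'=-\delta^3z_k'+c\delta^4\hat\alpha_k+\mathcal O(\delta^5). \tag{10}$$

*Proof* We have $\bar v_k=\sum_{a\ge0}T_{k,a}e_{i_{k-a}}$, where $T_{k,0}=t_k$ and $T_{k,a}=-\langle q_{k,a},\xi_k\rangle$ for $a\ge1$. From (8) and $\tan(\pi/8)=\sqrt2-1$,

$$\begin{aligned}T_{k,0}&=c\big[1-\delta^2(\sqrt2-1)\check z_k\big]+\mathcal O(\delta^3),\\ T_{k,1}&=c\gamma\big[1-\delta^2(\check z_k+\sqrt2\check z_{k-1})\big]+\mathcal O(\delta^3),\\ T_{k,2}&=\tfrac c2\big[1+\delta^2(\check z_k+2\check z_{k-1}+(2-\sqrt2)\check z_{k-2})\big]+\mathcal O(\delta^3),\\ T_{k,a}&=c(-\gamma)^a+\mathcal O(\delta^2(3/4)^a)\qquad(a\ge2).\end{aligned}\tag{11}$$

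Let $\mathbf 1$ be the vector of ones. Both $\bar R_k^\top\mathbf 1$ and $-\cos\omega_k\,\xi_k+\sin\omega_k\,\xi_k^\perp$ are bounded solutions on $\mathbb Z$ of $Z_{k+1}=\Pi_kZ_k+t_k\xi_k/\lambda_k$. Indeed, for the second sequence both sides equal $\cos\omega_k'\,\xi_k+\sin\omega_k'\,\xi_k^\perp$. The two solutions therefore coincide, and

$$\textstyle\sum_aT_{k,a}=t_k+\cos\omega_k.$$

Say that a coordinate has *age* $a\in\{-1,\dots,p-2\}$ at time $k$ if its position is $k-a$ modulo $p$. Put $T_{k,-1}=T_{k,-2}=0$. By the choice of $p$, a coordinate $j$ of age $a$ satisfies

$$(S^0\bar v_k)_j=t_k+\cos\omega_k-2T_{k,a-1}+\sqrt2\,T_{k,a}-2T_{k,a+1}+\mathcal O(\delta^6). \tag{12}$$

For $a=-1$ this is $-\delta^3z_k'+\mathcal O(\delta^6)$. The components of $\bar v_k$ of ages $-1$ and $p-2$ are $\mathcal O(\delta^6)$. Hence $S-S^0$ contributes $\delta^4\hat\alpha_kt_k+\mathcal O(\delta^5)$ to $h_k'$, which proves (10).

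For the other ages, (11) and (12) give

$$(\bar\nu_k)_j=\mathcal O(\delta^2)+\begin{cases}2c,&a=0,2,\\0,&a=1,\\c\,(2+4\sqrt2(-\gamma)^a),&a\ge3.\end{cases}\tag{13}$$

At age $1$ we have, more precisely,

$$(S^0\bar v_k)_j=-c\delta^2\big[2\check z_k+(2+\sqrt2)\check z_{k-1}+(2-\sqrt2)\check z_{k-2}\big]+\mathcal O(\delta^3). \tag{14}$$

For $j=i_{k-1}$, the matrix $S-S^0$ adds $c\gamma\delta^2(1+\beta'\hat\alpha_{k-1})+\mathcal O(\delta^4)$ to this value.

Consequently $\bar R_k^\top\bar\nu_k=\sum_{a\ge1}(\bar\nu_k)_{i_{k-a}}q_{k,a}=U_k\xi_{k-1}+V_k\xi_{k-1}^\perp$, where

$$U_k=c^2\delta^2\big[\gamma(1+\beta'\hat\alpha_{k-1})-2\check z_k-(2+\sqrt2)\check z_{k-1}-(2-\sqrt2)\check z_{k-2}\big]+\mathcal O(\delta^3),$$

$$V_k=c^2\gamma\Big[\frac2{1+\gamma}+4\sqrt2\sum_{a\ge3}\gamma^{2a-2}\Big]+\mathcal O(\delta^2)=2\sqrt2c^2+\mathcal O(\delta^2).$$

The vector $\xi_{k+1}$ is the rotation of $\xi_{k-1}$ by the angle

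$$\varphi_{k-1}+\varphi_k=\pi/2+\delta^2(\check z_{k-1}+2\check z_k+\check z_{k+1})+\mathcal O(\delta^3).$$

This gives the formula for $\bar\Gamma_k$, and also

$$\begin{aligned}h_k&=-U_k-2\sqrt2c^2\delta^2(\check z_{k-1}+2\check z_k+\check z_{k+1})+\mathcal O(\delta^3)\\&=-2\sqrt2c^2\delta^2\big[(Lz)_k+(4-3\gamma)z_*+\tfrac14(1+\beta'\hat\alpha_{k-1})\big]+\mathcal O(\delta^3).\end{aligned}$$

Since $(4-3\gamma)z_*=-\frac14$, this is (9). $\square$

### 3.3 Solvability of the model

The next result shows that every sign sequence $\alpha$ is compatible with the model, with a margin for perturbations.

**Proposition 2** *The constants $\beta,\beta',\delta$ can be fixed so that $\bar\Gamma_k\ge1$, $t_k>0$, and the following hold with $\kappa=\delta^8$.*

(i) *There is an injective linear operator $\mathcal G$ on bounded sequences, bounded in both norms, such that $\Phi(X)=(z,z')-\mathcal G(h,h')$ satisfies*

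$$|\Phi(X)|_\infty\le\beta/2,\qquad|\Phi(X)-\Phi(\tilde X)|_*\le\tfrac14|(z,z')-(\tilde z,\tilde z')|_*+K|\alpha-\tilde\alpha|_*.$$

(ii) *If $|(h,h')|_\infty\le\kappa$, then $(\bar\nu_k)_j\ge\kappa$ for all $k\ge0$ and $j\ne i_{k+1}$. Moreover, for every multiple $k_0\ge0$ of $p$,*

$$\alpha_{k_0}\sum_{k=k_0}^{k_0+p-1}\log\lambda_k\ge\kappa. \tag{15}$$

*Proof* (i) The polynomial $\zeta^3+(2-\gamma)\zeta^2-(\gamma-\frac12)(\zeta+1)$ has signs $-,+,+,-,+$ at the points $-1.4,\,-1.3,\,-0.5,\,0,\,0.5$. Its roots therefore satisfy

$$-1.4<\zeta_0<-1.3,\qquad-0.5<\zeta_1<0<\zeta_2<0.5.$$

Factor $L$ accordingly, recalling that $z_{-1}=z_{-2}=0$. Its inverse on bounded sequences is

$$(L^{-1}b)_k=-\sum_{\substack{i,j\ge0\\i+j\le k}}\ \sum_{l\ge0}\zeta_1^i\zeta_2^j\zeta_0^{-l-1}\,b_{k-i-j+l}. \tag{16}$$

The coefficient of $b_j$ in $(L^{-1}b)_k$ is $O(1.3^{-|k-j|})$. Since $5/4<1.3$, the operator $L^{-1}$ is bounded in both norms. Put

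$$\mathcal G(h,h')=\Big(-\frac{L^{-1}h}{2\sqrt2c^2\delta^2},\,-\frac{h'}{\delta^3}\Big),\qquad z^\alpha=-\frac{\beta'}4L^{-1}(\hat\alpha_{k-1})_{k\ge0}.$$

Proposition 1 gives $\Phi(X)=(z^\alpha,0)+\mathcal O(\delta)$. Given $\beta$, which is fixed below, choose $\beta'\le\beta$ so that $|z^\alpha|_\infty\le\beta/4$ for all $\alpha$ and $p$. Then (i) holds for small $\delta$.

(ii) The hypothesis and the formula for $\Phi$ give $z=z^\alpha+O(\delta)$. We check the coordinates by age.

*Ages $0$, $2$ and $a\ge4$.* By (13), $(\bar\nu_k)_j\ge c-O(\delta^2)$.

*Age $1$.* The diagonal part of $S-S^0$ contributes at least $-O(\delta^8)$. Hence (14) gives $(\bar\nu_k)_j\ge6c\delta^2(-z_*-\beta)-O(\delta^3)$.

*Age $3$.* If $z=z'=0$, the main part of (12) is

$$\cos(\varphi/2)\,\big(2\cos^4\varphi-\sqrt2\cos\varphi\sin^2\varphi\big),\qquad\varphi=\pi/4+2\delta^2z_*.$$

The second factor vanishes at $\pi/4$ and has derivative $-5/2$ there. So for general $z,z'$, the value of (12) is $c\delta^2(-5z_*+O(\beta))+O(\delta^3)$. The matrix $S-S^0$ contributes at least $-(1+\beta)c\gamma\delta^2/2-O(\delta^4)$.

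Since $-5z_*>0.66$ and $\gamma/2<0.36$, we can fix an absolute constant $\beta>0$ for which the components of ages $1$ and $3$ exceed a positive multiple of $\delta^2$.

*Age $-1$.* A coordinate $j\ne i_{k+1}$ of this age exists only if $k_0=k+1$ is a positive multiple of $p$. Then $\{j,i_{k_0}\}=\{+,-\}$. These two rows of $S^0$ are equal, so by (11)

$$\begin{aligned}(\bar\nu_k)_j-h_k'&=-2\alpha_{k_0}\langle\psi,\bar v_k\rangle+O(\delta^8)\\&=2\alpha_{k_0}\delta^5\big[\gamma(1-2\delta^2z_*)T_{k,0}-T_{k,1}\big]+O(\delta^8)\\&=2c\,\alpha_{k_0}\delta^7\big[(\sqrt2-1)z_{k_0-1}+z_{k_0-2}\big]+O(\delta^8).\end{aligned}$$

In (16), the signs other than $\alpha_{k_0}$ contribute $O(1.3^{-p})$ to these two components of $z^\alpha$. Summing the contribution of $\alpha_{k_0}$ gives, uniformly as $\delta\to0$,

$$z_{k_0-l}=\frac{\beta'\alpha_{k_0}\zeta_0^{-l}}{4(\zeta_0-\zeta_1)(\zeta_0-\zeta_2)}+o(1),\qquad l=1,2.$$

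Therefore

$$(\bar\nu_k)_j=\delta^7\left[\frac{c\beta'\,(1+(\sqrt2-1)\zeta_0)}{2\zeta_0^2(\zeta_0-\zeta_1)(\zeta_0-\zeta_2)}+o(1)\right].$$

The fraction is positive because $1.4(\sqrt2-1)<1$. Thus all the required components exceed $\delta^8$ when $\delta$ is small.

Finally, (10) gives $t_k-\cos\omega_k=c\delta^4\hat\alpha_k+O(\delta^5)$. Since $\lambda_k^2=1+t_k^2-\cos^2\omega_k$, we get $\log\lambda_k=c^2\delta^4\hat\alpha_k+O(\delta^5)$. As $p=O(\log(1/\delta))$, inequality (15) follows. $\square$

## 4 Slow convergence of the primal-dual sequence

From now on $\beta,\beta',\delta$ are fixed, and so are $m$ and $S$. Constants may depend on them.

### 4.1 From the model to the method

Call a positive sequence $\eta$ an *$\iota$-profile* if

$$\sum_{k\ge0}\eta_k^2\le\iota^2,\qquad|\log(\eta_{k+1}/\eta_k)|\le\kappa/p\quad\text{for all }k.$$

**Lemma 1** *Let $\sigma$ be admissible and let $\iota>0$ be sufficiently small. Take any sequence $\theta_k\in[0,1]$ and any $\iota$-profile $\eta$, and put*

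$$M_0=I-\iota J_0^\top SJ_0,\qquad J_0=[-\eta_0\bar R_0,\ I].$$

*Then there are points $w^0=(x^0,0)$, arbitrarily close to $0$, from which (4)–(5) generate positive definite matrices and satisfy*

$$\frac{\|x^{k+1}\|}{\|x^k\|}\asymp\frac{\|w^{k+1}\|}{\|w^k\|}\asymp\iota\eta_k^2,\qquad\|M_{k+1}-M_k\|\asymp\iota\eta_k\qquad(k\ge1).$$

*Proof* *Step 1: candidate iterates.* Enlarge $X_k$ by variables $u_k\in[-1,1]$ and $u'_k\in[-1,1]^m$, and put $u_{-1}'=0$. Let $\Lambda>0$ be a constant, to be chosen in Step 3. Until then, constants may depend on $\Lambda$ and $\sigma$, but not on $\iota,\eta,\theta$ or the number $A_0$ below. Define

$$\ell_k=\sum_{0\le j<k}\Big(\log\lambda_j-\log\frac{\eta_{j+1}}{\eta_j}\Big),\qquad\varepsilon_k=\eta_k\exp\big(\max\{-\Lambda,\min\{\ell_k,\Lambda\}\}\big).$$

By (R2), $\varepsilon_k=\mathcal O(\eta_k)$ and $1/\varepsilon_k=\mathcal O(1/\eta_k)$. Take any $A_0\in(0,\iota^3\eta_0^5]$ and set

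$$y_k=t_ke_{i_k}+\iota u_{k-1}',\qquad\Gamma_k=\bar\Gamma_k+\sqrt\iota\,u_k,\qquad\rho_k=\iota\varepsilon_k^2\Gamma_k,\qquad A_{k+1}=\rho_kA_k,$$

$$\tilde\xi_k=\xi_k-\rho_k\xi_{k+1},\qquad\tilde y_k=y_k-\rho_k\lambda_ky_{k+1},\qquad N_k=\|\tilde\xi_k\|^2+\varepsilon_k^2\|\tilde y_k\|^2.$$

Starting from $R_0=\bar R_0$, $G_0=I$ and $S_0=S$, let $v_k=G_k\tilde y_k-R_k\tilde\xi_k$ and

$$\begin{aligned}\lambda_kR_{k+1}&=R_k+v_k\tilde\xi_k^\top/N_k,\\ G_{k+1}&=G_k-\varepsilon_k^2v_k\tilde y_k^\top/N_k,\\ S_{k+1}&=S_k+(1-\theta_k)\frac{\iota\varepsilon_k^2S_kv_kv_k^\top S_k}{N_k-\iota\varepsilon_k^2\langle S_kv_k,v_k\rangle}.\end{aligned}\tag{17}$$

We claim that

$$R_k-\bar R_k,\quad G_k-I,\quad S_k-S,\quad v_k-\bar v_k\quad\text{are all }\mathcal O(\iota). \tag{18}$$

Suppose that the first three differences satisfy (7) with $Kb_j=1$ at all indices $j\le k$. Then $v_j=\mathcal O(1)$ for $j\le k$, and the denominators in (17) are close to $1$. By (R2) and $\sum\eta_j^2\le\iota^2$, both $G_j-I$ and $S_j-S$ are $\mathcal O(\iota^2)$ for $j\le k+1$.

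Subtracting (6) from (17), we find that $D_j=R_j-\bar R_j$ satisfies $D_{j+1}=D_j\Pi_j+\mathcal O(\iota)$ for $j\le k$. By (R3), $D_j=\mathcal O(\iota)$ for $j\le k+1$. The constants do not depend on $k$, so the induction closes for small $\iota$. This proves (18).

The candidate iterates are

$$x^k=A_k(\xi_k,\varepsilon_ky_k),\qquad\mu^0=0,\qquad\mu^{k+1}=\iota A_k\varepsilon_k\nu_k,$$

where

$$\nu_k=G_k^\top S_kv_k+\varepsilon_k^2\Gamma_k\lambda_ky_{k+1}=\bar\nu_k+\mathcal O(\iota).$$

*Step 2: solving the equations.* For each $\alpha$ we solve, for all $k\ge0$,

$$(\nu_k)_{i_{k+1}}=0,\qquad R_k^\top S_kv_k=\Gamma_k\xi_{k+1},\qquad u_k'=-\frac{\sigma(w^k)(\mu^{k+1}-\mu^k)}{\iota A_{k+1}\varepsilon_{k+1}}. \tag{19}$$

By (18), the first equation and the $\xi_{k+1}^\perp$-component of the second have the form $(h_k,h_k')+\mathcal O(\iota)=0$. The $\xi_{k+1}$-component has the form $u_k=\mathcal O(\sqrt\iota)$.

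For the third equation, note that $\mu^k/A_k=\nu_{k-1}/(\varepsilon_{k-1}\Gamma_{k-1})$ when $k\ge1$. Thus $w^k/A_k$ and $\mu^{k+1}/A_k$ are $\mathcal O(1/\eta_k)$. By admissibility, so is $\sigma(w^k)/A_k$. The right-hand side is therefore $A_k\,\mathcal O(\iota^{-2}\eta_k^{-5})$.

For small $\iota$, the factors $\rho_j$ satisfy (7) with $Kb_j=1/64$, which gives $A_k=\mathcal O(32^{-k}A_0)$. Also $\eta_k\ge2^{-k}\eta_0$. By the choice of $A_0$, the third equation has the form $u_k'=\mathcal O(\iota)$.

Hence (19) is equivalent to a fixed point equation

$$(z,z')=\Phi(X)+\mathcal O(\iota),\qquad u=\mathcal O(\sqrt\iota),\qquad u'=\mathcal O(\iota).$$

By Proposition 2(i), for small $\iota$ the right-hand side maps the domain of $(z,z',u,u')$ into itself and is a $\frac12$-contraction in $|\cdot|_*$. Let $X(\alpha)$ be its fixed point. It satisfies

$$|X(\alpha)-X(\tilde\alpha)|_*\le K_0|\alpha-\tilde\alpha|_*. \tag{20}$$

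Here $K_0$ depends only on the constant in Proposition 2(i). In particular it is independent of $\Lambda$, provided $\iota$ is small enough for the given $\Lambda$. At the fixed point $|(h,h')|_\infty=O(\iota)$, so Proposition 2(ii) applies for small $\iota$.

*Step 3: choosing the signs.* Write $\ell_k(\alpha)$ for the value of $\ell_k$ at $X(\alpha)$. If $\alpha$ and $\tilde\alpha$ agree before the index $k$, then $|\alpha-\tilde\alpha|_*\le2(4/5)^k$. In that case (R2) and (20) give

$$|\ell_k(\alpha)-\ell_k(\tilde\alpha)|\le K_1.$$

Also, $\ell_k$ changes by at most a constant $K_2$ within any $p$ steps. Neither constant depends on $\Lambda$, so we may take $\Lambda=K_1+2K_2$.

Set $\alpha_k=1$ when $p\nmid k$, and choose the signs at $k_0=0,p,2p,\dots$ in turn. To choose $\alpha_{k_0}$, complete the earlier choices by ones and evaluate $\ell_{k_0}$ for that sequence. Take $\alpha_{k_0}=-1$ if the value is positive, and $\alpha_{k_0}=1$ otherwise.

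For the final sequence, $\ell_{k_0}>K_1$ implies $\alpha_{k_0}=-1$, and $\ell_{k_0}<-K_1$ implies $\alpha_{k_0}=1$. By (15) and the definition of a profile,

$$\alpha_{k_0}(\ell_{k_0+p}-\ell_{k_0})\ge0.$$

Induction gives $|\ell_{k_0}|\le K_1+K_2$ at all multiples of $p$, and hence $|\ell_k|\le\Lambda$ for all $k$. The truncation in $\varepsilon_k$ is thus never active, so $\varepsilon_{k+1}=\lambda_k\varepsilon_k$.

*Step 4: verification.* We now have $x^k-x^{k+1}=A_k(\tilde\xi_k,\varepsilon_k\tilde y_k)$. Put

$$J_k=[-\varepsilon_kR_k,\ G_k],\qquad E_k=-\iota J_k^\top S_kJ_k.$$

Then $J_k(x^k-x^{k+1})=A_k\varepsilon_kv_k$. The first two lines of (17) say that $J_{k+1}=J_kP_k$, and the third then gives (5). By (19),

$$E_k(x^k-x^{k+1})=\iota A_k\varepsilon_k\big(\varepsilon_kR_k^\top S_kv_k,\ -G_k^\top S_kv_k\big)=x^{k+1}-(0,\mu^{k+1})$$

and

$$x_B^{k+1}+\sigma_k(\mu^{k+1}-\mu^k)=A_{k+1}\varepsilon_{k+1}t_{k+1}e_{i_{k+1}}\ge0.$$

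The vector $\nu_k$ vanishes at $i_{k+1}$, and its other components are at least $\kappa-O(\iota)>0$. Thus (4) holds. Since $M_k=I+O(\iota)$ is positive definite, the candidate iterates are the ones the method generates.

Finally, $\|x^k\|\asymp A_k$, and $\|w^k\|\asymp A_k/\eta_k$ for $k\ge1$. This gives both error ratios. By (17), $\|M_{k+1}-M_k\|=O(\iota\eta_k)$. Since $E_{k+1}\hat s^k=0$, we also have $\|M_{k+1}-M_k\|\ge\|E_k\hat s^k\|\asymp\iota\eta_k$. The point $w^0$ tends to $0$ with $A_0$. $\square$

### 4.2 The lower bound

**Theorem 1** *There is an integer $m$ with the following property. Apply method (2) to problem (3), with an admissible $\sigma$ and with either the PSB update or a prescribed sequence of updates from the convex Broyden class. Then there are symmetric positive definite matrices $M_0$, arbitrarily close to $I$, such that for every summable sequence $\tau_k>0$:*

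(i) *There are starting points arbitrarily close to the solution from which $w^k\to0$ superlinearly and, for all large $k$,*

$$\frac{\|w^{k+1}\|}{\|w^k\|}\ge\tau_k,\qquad\frac{\|x^{k+1}\|}{\|x^k\|}\ge\tau_k,\qquad\|M_{k+1}-M_k\|^2\ge\tau_k.$$

(ii) *If $\tau_{k+1}/\tau_k\to1$, there are also starting points arbitrarily close to the solution for which each of these three quantities is $\asymp\tau_k$.*

*Proof* Let $q=e^{-\kappa/p}$, take $\iota$ small, and put $\eta_0^2=\iota^2(1-q)/2$. This fixes $M_0=I+O(\iota)$ in Lemma 1.

Suppose that $\tilde\tau_k>0$ is summable and that $q\le\tilde\tau_{k+1}/\tilde\tau_k\le1/q$. For small $c_0>0$, the formula

$$\eta_k^2=\max\{\eta_0^2q^k,\ c_0\tilde\tau_k\}$$

defines an $\iota$-profile with the given first term. Lemma 1 applies to it.

For (i), choose a summable sequence $\tau'_k>0$ with $\tau_k'/\tau_k\to\infty$, and take $\tilde\tau_k=\sum_jq^{|k-j|}\tau_j'$. Then $\eta_k^2/\tau_k\to\infty$.

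For (ii), obtain $\tilde\tau$ by changing finitely many terms of $\tau$. Since $q^k=o(\tau_k)$, we get $\eta_k^2\asymp\tau_k$. $\square$

**Remark 1** For BFGS and DFP the initial matrix may be taken to be the identity. These updates are invariant under the change of variables $x\mapsto M_0^{1/2}x$, and the natural residual of the transformed problem is an admissible function of the original variables. The new problem is a fixed quadratic program with linearly independent constraints, and its Hessian is as close to $I$ as desired.

## 5 Comments about the optimality of the bound

We return to problem (1) and recall the hypotheses of [3, Theorem 2] for the PSB and BFGS updates:

- SOC holds at a primal-dual solution $\bar w=(\bar x,\bar\mu)$. For BFGS, $\Psi'_x(\bar w)$ is also positive definite.
- Near $\bar w$, the function $\sigma$ lies between two positive multiples of the distance to the solution set.
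- The method selects solutions of (2) with $\|w^{k+1}-w^k\|$ at most a suitable fixed multiple of $\sigma_k$.
- The pair $(w^0,M_0)$ is sufficiently close to $(\bar w,\Psi_x'(\bar w))$, with $\mu^0\ge0$ and $M_0$ symmetric.

We use the following facts from [3, Lemma 1, Theorem 2 and their proofs]. The sequence $w^k$ converges superlinearly to a solution $\hat w=(\bar x,\hat\mu)$ that satisfies SOC. The matrices $M_k$ and $H=\Psi_x'(\hat w)$ lie in a compact set, which for BFGS consists of positive definite matrices. Finally, the new error is bounded by a multiple of the linearization residual. With $d_k=\|w^k-\hat w\|$ and $E_k=M_k-H$, this gives

$$d_{k+1}\le K(\|E_ks^k\|+d_k^2). \tag{21}$$

**Theorem 2** *Under these hypotheses, the PSB and BFGS versions of sSQP satisfy $\sum_{k\ge1}d_k^{1/k}<\infty$.*

*Proof* We may assume that $d_k>0$ for all $k$. We first find a square summable sequence $\vartheta_k\ge0$ such that, with $b_k=\vartheta_k^2+\vartheta_{k+1}^2$,

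$$\|E_ks^k\|\le K\vartheta_k\|s^k\|,\qquad|\langle E_ks^k,s^{k+1}\rangle|\le Kb_k\|s^k\|\|s^{k+1}\|. \tag{22}$$

For PSB, put $\tilde E_k=E_k$. For BFGS, a linear change of variables affects only the constants in (22), so we assume $H=I$ and put $\tilde E_k=I-M_k^{-1}$. Since $r^k=Hs^k+O(d_k\|s^k\|)$, the PSB formula and the inverse BFGS formula both give

$$\|\tilde E_{k+1}-P_k\tilde E_kP_k\|\le K'd_k$$

for some constant $K'$. Define $W_0=\|\tilde E_0\|I$ and $W_{k+1}=P_kW_kP_k+K'd_kI$. These matrices are bounded and satisfy $-W_k\preceq\tilde E_k\preceq W_k$.

Put $|v|_k=\langle W_kv,v\rangle^{1/2}$ and $\vartheta_k=|\hat s^k|_k$. Then

$$\vartheta_k^2=\operatorname{tr}W_k-\operatorname{tr}W_{k+1}+nK'd_k$$

is summable, and $|\langle\tilde E_kv,v'\rangle|\le|v|_k|v'|_k$. For BFGS we have $E_k=\tilde E_k+\tilde E_kM_k\tilde E_k$, so $|\langle E_kv,v'\rangle|\le K|v|_k|v'|_k$ for both updates. Together with

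$$|\hat s^{k+1}|_k\le|P_k\hat s^{k+1}|_k+\vartheta_k\le\vartheta_{k+1}+\vartheta_k,$$

this proves (22).

Now let $k$ be large and put $u=x^{k+1}-\bar x$. The first line of (2) gives

$$Hu+E_ks^k+g'(\bar x)^\top(\mu^{k+1}-\hat\mu)=O(d_k^2). \tag{23}$$

Consider the second line of (2). If constraint $i$ is inactive at $\bar x$, then $\mu_i^{k+1}=\hat\mu_i=0$. If it is active, then $\langle g_i'(\bar x),u\rangle\le Kd_k^2$. Moreover, $|\langle g_i'(\bar x),u\rangle|\le Kd_k^2$ whenever $\mu_i^{k+1}>0$, which includes every $i$ with $\hat\mu_i>0$.

Hence $\langle\mu^{k+1}-\hat\mu,g'(\bar x)u\rangle=O(d_k^3)$. By Hoffman's error bound for linear inequalities [6], $u$ is within $O(d_k^2)$ of the critical cone. Multiplying (23) by $u$ and using SOC, we obtain

$$\|u\|^2\le K\big(|\langle E_ks^k,u\rangle|+d_k^3\big). \tag{24}$$

By (21) and (22),

$$\|u+s^{k+1}\|\le d_{k+2}\le K(\vartheta_{k+1}\|s^{k+1}\|+d_k^2).$$

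Therefore $\|s^{k+1}\|\le2\|u\|+Kd_k^2$, and the right-hand side of (24) is at most $K(b_k\|s^k\|\|s^{k+1}\|+d_k^3)$. It follows that

$$\|s^{k+1}\|\le K(b_k\|s^k\|+d_k^{3/2}).$$

Put $\chi_k=\|s^k\|+d_k^{5/4}$. Then $d_{k+1}\le K\chi_k$ by (21), and consequently

$$\chi_{k+1}\le K(b_k+d_k^{1/4})\chi_k.$$

The factors on the right are summable. Hence $d_k\le b_1'\cdots b_k'$ for some summable sequence $b'_k>0$. Carleman's inequality $\sum_k(b_1'\cdots b_k')^{1/k}\le e\sum_kb_k'$ (see [5]) completes the proof. $\square$

**Corollary 1** *Let $\tau_k>0$ be nonincreasing, and consider sSQP with the BFGS or the PSB update. There is a run satisfying the hypotheses of Theorem 2 with*

$$\|w^k-\hat w\|\ge\tau_k^{\,k}\quad\text{for all large }k$$

*if and only if $\sum_k\tau_k<\infty$. One problem and one initial matrix serve for all such summable sequences.*

*Proof* Necessity follows from Theorem 2. For sufficiency, apply Theorem 1(i) to the sequence $2\tau_k$, with the natural residual. For some $k_1$ and all $k\ge k_1$, monotonicity gives $\|w^k\|\ge\|w^{k_1}\|(2\tau_k)^{k-k_1}$. This exceeds $\tau_k^k$ for large $k$. $\square$

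## 6 Final remarks

Corollary 1 identifies the worst-case rate in the superlinear convergence theorem of [3] for its two symmetric updates. In particular, no R-order above one, and no estimate $O(e^{-k^{1+\epsilon}})$ with $\epsilon>0$, can be guaranteed for the primal or the primal-dual error. This remains true if the constants may depend on the problem and on the starting point. Theorem 1 also shows that $\sum_k\|M_{k+1}-M_k\|$ can diverge on a strictly convex quadratic program.

The slow runs come from weakly active constraints, which keep the active set of the subproblems changing forever. They also occur without stabilization.

The construction gives no explicit value of $m$, and its starting points are specially chosen. We do not determine the smallest dimension in which such runs exist, the rate from almost every starting point, or the worst rate under strict complementarity.
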